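# Gaussian Process Level Set Estimation in Hausdorff Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many noisy, adaptively chosen evaluations are needed to locate the level set of a black-box function to within Hausdorff distance $r$. The function has a Matérn-$\nu$ Gaussian Process (GP) prior on $[0,1]^D$, and nothing is assumed about its behavior near the threshold. For every $\nu>0$ and $D\ge1$, the optimal budget is shown to be $r^{-\kappa}$ up to logarithmic factors, where $\kappa=2D$ for $\nu\le1$ and $\kappa=\max\{2D(2-\nu),\,2+(D-1)/\nu\}$ for $\nu>1$. In particular, all rough Matérn priors have the same exponent. Below an explicit critical smoothness, the dominant cost is that of deciding whether a few isolated peaks reach the threshold. The upper bound is attained by a multiscale algorithm with a geometric rule for discarding cells, and the lower bound holds for all adaptive strategies.

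## 1 Introduction

Let $f$ be an unknown function on $\mathcal X=[0,1]^D$, and suppose that a query at $x$ returns
$$y=f(x)+\eta,\qquad \eta\sim N(0,\sigma^2).$$
We wish to estimate $S_\tau=\{x\in\mathcal X:f(x)\ge\tau\}$ from $n$ queries. Under a GP prior, Shekhar and Javidi (2019) gave a multiscale algorithm for this task and bounded the loss
$$\mathcal L(\hat S,S_\tau)=\sup_{x\in\hat S\triangle S_\tau}|f(x)-\tau|.$$

This loss is measured in function values. An island of $S_\tau$ that barely clears the threshold can be omitted almost for free, however far it lies from the rest of the set. A user who must keep a given distance from a contaminated region needs a spatial guarantee instead. We therefore ask how many queries it takes to make the Hausdorff distance $d_H(\hat S,S_\tau)$ at most $r$.

Over a smoothness class this question has no finite answer, because a peak can come arbitrarily close to $\tau$. Under a prior it does, and the answer depends on how often such peaks occur.

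### 1.1 Related Work

Gotovos et al. (2013) and Bogunovic et al. (2016) bounded losses of the type $\mathcal L$ using the maximum information gain. Shekhar and Javidi (2019) obtained a bound in terms of the dimension $\tilde D$ of the region where $f$ is close to $\tau$. Later guarantees for kernel classes (Mason et al., 2022; Zheng et al., 2026) and for noiseless Hölder classes (Bachoc et al., 2021) also measure error in function values. Our algorithm takes its tree of cells, its replication schedule and its certified inner estimate from Shekhar and Javidi. It uses local polynomial interpolation as in Bachoc et al.

Hausdorff rates are known for density level sets (Tsybakov, 1997; Singh et al., 2009), under conditions that force the function away from the level as one moves away from the boundary. Castro and Nowak (2008) studied active learning of a smooth boundary under a similar condition, and the exponent $2+(D-1)/\nu$ corresponds to their rate. These conditions exclude the peaks responsible for our other two exponents. We know of no earlier optimal Hausdorff rate for level set estimation under a GP prior.

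Near-maximizers of Gaussian processes enter our analysis. Grill et al. (2018) counted them for Brownian motion, and Ota (2026) obtained sharp general bounds on the diameter of the set they form. We need a high probability count on a grid (Lemma 4). For differentiable paths we also use a first moment count in the style of quantitative Bulinskaya lemmas (Nazarov and Sodin, 2016).

### 1.2 Contributions

- We determine the optimal budget, up to logarithms, for all Matérn priors. It is $r^{-\kappa}$, where
$$\kappa=\begin{cases}2D,&0<\nu\le1,\\ 2D(2-\nu),&1\le\nu\le\nu_*,\\ 2+(D-1)/\nu,&\nu\ge\nu_*,\end{cases}\qquad \nu_*=\frac{2D-1+\sqrt{2D^2-2D+1}}{2D}.\tag{1}$$
For example, the Matérn-$3/2$ prior has the classical smooth-boundary exponent exactly when $D\le4$. In higher dimensions its exponent is $D$.

- For $\nu<1$ we find the optimal failure probability at every budget. It is $\min\{1,r^{-D}n^{-1/2}\}$ up to logarithms.

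- For $\nu<1$ we show that $\mathcal L\le\epsilon$ guarantees a Hausdorff error of order $\epsilon^{1/D}$ and no better. Converting the bound of Shekhar and Javidi in this way gives an exponent quadratic in $D$, whereas the optimal exponent is linear.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm and $B(x,r)=\{y\in\mathcal X:|y-x|\le r\}$. Using the Euclidean norm would change only constants. The inequality $d_H(A,A')\le r$ means that every point of either set is within distance $r$ of the other set. The distance to the empty set is infinite.

A *strategy* makes at most $n$ queries in $\mathcal X$, adaptively and possibly at random, and returns a closed set $\hat S$. Noise variables are independent of each other and of $f$, and $\sigma>0$. Probabilities include the draw of $f$.

**Definition 1.** Let $p^*(n,r)$ be the infimum of $\Pr(d_H(\hat S,S_\tau)>r)$ over strategies with budget $n$. The *query complexity* is $N(r,\delta)=\min\{n:p^*(n,r)\le\delta\}$.

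**Definition 2.** A point $x\in\mathcal X$ is a $(t,\rho)$-*summit* if $f\le f(x)+t$ on $B(x,\rho)$. It is a $(t,\rho)$-*near miss* if, in addition, $|f(x)-\tau|\le t$.

A *cell* of depth $j$ is a closed dyadic subcube of $\mathcal X$ with side $h_j=2^{-j}$. Positive constants $c,C,r_0$ depend only on $D$, $\sigma$, $\tau$ and the kernel, and may change between lines. We write $u\lessapprox v$ for $u\le C(\log n)^Cv$.

## 3 Main Results

Section 3.1 fixes the prior, and Section 3.2 explains where the exponents come from. Section 3.3 presents the algorithm, and Section 3.4 shows that it is optimal.

### 3.1 Assumptions

The function $f$ is the continuous version of $GP(0,k)$, where $k$ is a known Matérn kernel. Its spectral density is
$$\hat k(\omega)=A\,(\lambda_0^2+\|\omega\|_2^2)^{-\nu-D/2},\qquad A,\lambda_0,\nu>0.$$
The threshold $\tau\in\mathbb R$ is fixed. We put
$$m=\lfloor\nu\rfloor,\qquad\beta=\min\{\nu,2\},\qquad\nu_c=\frac{2D}{D+1}.$$

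### 3.2 General Outline

The following heuristic guides the proofs. For $\nu<2$, the expected number of points that maximize $f$ over their own $r$-neighborhood is of order
$$M_r=\begin{cases}r^{-D},&\nu<1,\\ r^{-D}\log^{-D/2}(1/r),&\nu=1,\\ r^{-D(2-\nu)},&1<\nu<2.\end{cases}$$
If their heights are well spread, one of them is within about $1/M_r$ of $\tau$. Deciding on which side it falls costs $M_r^2$ queries. For $\nu>1$ there is also the cost $r^{-2-(D-1)/\nu}$ of tracing the regular part of the boundary.

To meet these costs, an algorithm must reserve high precision for the near misses. Ours proceeds as follows.

- It maintains a set $\hat S$ of points certified to lie in $S_\tau$.
- It stops examining a point that is certified to be below the threshold, *or that is close to $\hat S$*.
- The allowed distance to $\hat S$ grows slightly in each round. This ensures that every point still under examination is a near miss.

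### 3.3 Algorithm for Hausdorff level set estimation

Let $J$ be the least integer with $2^{2\nu J}>n$, and let $\rho$ be the largest power of two not exceeding $r/(J+1)$. For a sufficiently large constant $C_0$, set
$$V_j=C_0\sqrt{\log n}\;h_j^\nu,\qquad q_j=\lceil h_j^{-2\nu}\rceil.$$
The *nodes* of a cell are the centers of its $(m+1)^D$ congruent subcubes. For $\nu<1$ the only node is the center of the cell.

> **Algorithm 1.** Input: $n$, $r$, $\tau$. Start with $\hat S=\emptyset$ and $\mathcal A_0=\{\mathcal X\}$. For $j=0,1,\dots$:
>
> 1. If $\mathcal A_j$ is empty, or Step 2 would exceed the budget, return $\hat S$.
> 2. For each $Q\in\mathcal A_j$, query each node $q_j$ times. Let $\hat f_Q$ be the polynomial of degree at most $m$ in each coordinate that interpolates the averages.
> 3. For each $Q\in\mathcal A_j$, add $\{x\in Q:\hat f_Q(x)\ge\tau+V_j\}$ to $\hat S$.
> 4. Call $x\in Q$ *unresolved* if $\hat f_Q(x)\ge\tau-V_j$ and $\operatorname{dist}(x,\hat S)>(j+1)\rho$.
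> 5. Let $\mathcal A_{j+1}$ consist of the $2^D$ children of each $Q\in\mathcal A_j$ that has an unresolved point.

Since $q_J>n$, the algorithm returns in some round $j\le J$. For the analysis, we draw in advance the noise for every cell of depth $j<J$. Let $\mathcal E$ be the event that $\sup_Q|\hat f_Q-f|\le V_j$ for all these cells.

**Lemma 1.** *On $\mathcal E$ the following hold.*

*(a) $\hat S\subset S_\tau$ at all times.*

*(b) At the start of round $j$, every $y\in S_\tau$ lying in no cell of $\mathcal A_j$ has $\operatorname{dist}(y,\hat S)\le j\rho$.*

*(c) Every point that is unresolved in round $j$ is a $(4V_j,\rho)$-near miss.*

*In particular, $d_H(\hat S,S_\tau)\le r$ if the algorithm returns with $\mathcal A_j=\emptyset$.*

*Proof.* Part (a) follows from Step 3.

Part (b) is vacuous for $j=0$. Suppose it holds for $j$, and let $y\in S_\tau$ lie in no cell of $\mathcal A_{j+1}$. If $y$ lies in no cell of $\mathcal A_j$, the hypothesis applies. Otherwise $y$ lies in some $Q\in\mathcal A_j$ with no unresolved point. Since $\hat f_Q(y)\ge\tau-V_j$, we get $\operatorname{dist}(y,\hat S)\le(j+1)\rho$.

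For (c), an unresolved $x$ has $f(x)\ge\tau-2V_j$. Suppose some $y\in B(x,\rho)$ had $f(y)\ge\tau+2V_j$. If $y$ lies in a cell of $\mathcal A_j$, then Step 3 puts it in $\hat S$. If not, then $\operatorname{dist}(y,\hat S)\le j\rho$ by (b). Either way $\operatorname{dist}(x,\hat S)\le(j+1)\rho$, a contradiction. Hence $f<\tau+2V_j$ on $B(x,\rho)$.

The last claim follows from (a), (b) and $J\rho\le r$. ∎

**Theorem 1.** *Let $n\ge3$ and $0<r\le1$. Algorithm 1 returns a set $\hat S\subset S_\tau$ with $d_H(\hat S,S_\tau)\le r$, except with probability at most $C(\log n)^C\Psi$, where*
$$\Psi=\begin{cases}r^{-D}n^{-1/2},&\nu\le1,\\ r^{-D(2-\nu)}n^{-1/2}+r^{-2-(D-1)/\nu}n^{-1},&1<\nu<2,\\ n^{-1/\nu}+r^{-2-(D-1)/\nu}n^{-1},&\nu\ge2.\end{cases}$$

*Proof Outline.* By Lemma 1, it suffices to count the cells that contain a near miss. The prior contains an independent random constant, which moves the heights of the summits without changing which points are summits. This separates the count of summits from the chance that their height is close to $\tau$. For $\nu<2$, a cube of side $\rho$ has only polylogarithmically many cells with a summit at each finer depth. For $\nu>1$, an interior summit also forces the gradient to be small. The full proof is in Appendix A.2. ∎

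**Remark 1.** The same bound holds for the contour $\{f=\tau\}$. Run the algorithm for $(f,\tau)$ and for $(-f,-\tau)$, and return the points of $\mathcal X$ within distance $r$ of both outputs. When both runs succeed, this set contains the contour. By the intermediate value theorem, it also lies within distance $r$ of the contour.

### 3.4 Matching lower bounds

**Theorem 2.** *For $r\le r_0$ and $n\ge1$, the following hold.*

*(a) If $\nu<\nu_c$, then $p^*(n,r)\ge c\min\{1,M_r/\sqrt n\}$.*

*(b) If $\nu>1$ and $n\le c\,r^{-2-(D-1)/\nu}$, then $p^*(n,r)\ge c$. For $\nu=1$ the same holds when $n\le c\,(r\log(1/r))^{-D-1}$.*

*Proof Outline.* For (a), a second moment argument finds an isolated peak within $\epsilon\asymp n^{-1/2}$ below $\tau$, with probability at least $c\min\{1,\epsilon M_r\}$. The condition $\nu<\nu_c$ keeps the peak heights from clustering. The level sets of $f$ and $f+\epsilon$ are then far apart, but $n$ queries cannot reliably distinguish the two functions. For (b), we find a lightly sampled point at which the posterior mean equals $\tau$. The full proofs are in Appendices A.3 and A.4. ∎

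**Theorem 3.** *For every $\nu>0$ and $D\ge1$ there is a $\delta_0>0$ with the following property. For each fixed $\delta\in(0,\delta_0)$, as $r\to0$,*
$$N(r,\delta)=\tilde\Theta(r^{-\kappa}),$$
*where $\kappa$ is given by (1) and $\tilde\Theta$ hides powers of $\log(1/r)$.*

*Proof.* Let $P(\nu)=2D\nu^2-(4D-2)\nu+D-1$, whose larger root is $\nu_*$. The inequality $2D(2-\nu)\ge2+(D-1)/\nu$ is equivalent to $P(\nu)\le0$. We have
$$P(1)=1-D,\qquad P(\nu_c)=\frac{(D-1)^3}{(D+1)^2}.$$
Hence $1<\nu_*<\nu_c$ for $D\ge2$, while $\nu_*=\nu_c=1$ for $D=1$. So for $\nu>1$, $\kappa$ is the larger of $2D(2-\nu)$ and $2+(D-1)/\nu$.

With $n=\lceil r^{-\kappa}\log^{C'}(1/r)\rceil$ and $C'$ large, the failure probability in Theorem 1 tends to zero. The lower bound follows from Theorem 2(a) if $\nu<\nu_*$, and from Theorem 2(b) if $\nu\ge\nu_*$. ∎

**Remark 2.** For $\nu<1$, Theorems 1 and 2(a) match at every budget. They give $N(r,\delta)=\tilde\Theta(\delta^{-2}r^{-2D})$ uniformly in $\delta<\delta_0$, now with powers of $\log(1/(r\delta))$ hidden. High confidence therefore has a polynomial price.

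**Comparison with existing guarantees.** The next result says exactly what a bound on $\mathcal L$ implies for rough priors.

**Proposition 1.** *Let $\nu<1$, $r\le r_0$ and $0<\epsilon\le1$. With probability at least $1-C\epsilon r^{-D}$, every set $A\subset\mathcal X$ with $\mathcal L(A,S_\tau)\le\epsilon$ has $d_H(A,S_\tau)\le r$. With probability at least $c\min\{1,\epsilon r^{-D}\}$, this fails for $A=S_{\tau-\epsilon}$.*

*Proof.* Both $A$ and $S_\tau$ lie between $\{f>\tau+\epsilon\}$ and $S_{\tau-\epsilon}$. Divide $\mathcal X$ into $\lceil1/r\rceil^D$ equal closed cubes. Splitting off a constant (Lemma 2) shows that each cube $Q$ has $|\max_Qf-\tau|\le\epsilon$ with probability at most $C\epsilon$. If no cube does, then every cube meeting $S_{\tau-\epsilon}$ also meets $\{f>\tau+\epsilon\}$. This proves the first claim. The second follows from Lemma 5. ∎

For $\nu<1$, the dimension-type bound of Shekhar and Javidi (2019) is $\mathcal L=\tilde{\mathcal O}(n^{-\nu/(\tilde D+2\nu)})$. Through Proposition 1 it calls for about $r^{-D(2+\tilde D/\nu)}$ queries. Whenever $\min f<\tau<\max f$, we have $\tilde D\ge D-1$, because the $s$-packing number of the contour is at least of order $s^{1-D}$ (Bachoc et al., 2021, Theorem 1). For $\nu=1/2$ and $D=3$, this route gives a budget of at least $r^{-18}$, while Algorithm 1 needs $\tilde{\mathcal O}(r^{-6})$.

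## 4 Conclusion and Future Work

We determined the exponent of the Hausdorff query complexity for all Matérn priors in every dimension. Near misses govern it for $\nu<\nu_*$, and boundary tracing governs it for $\nu>\nu_*$.

We did not optimize the logarithmic factors or analyze running time. For $\nu<1$ the lower bound has no logarithm, and it is open whether $\mathcal O(r^{-2D})$ queries suffice. Since this exponent does not involve $\nu$, it is also natural to look for an algorithm that attains it without knowing $\nu$.

## Appendix A

### A.1 Properties of the prior

Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$. Write $\chi_{z,h}(x)=\chi((x-z)/h)$. Let $e_1,\dots,e_D$ be the coordinate vectors and $\bar\Phi$ the standard normal tail. We use Dudley's entropy bound and the Borell–TIS inequality in their standard forms (Adler and Taylor, 2007, Chapters 1–2).

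**Lemma 2 (splitting).** *There is a constant $a>0$ with the following property. Let $0<h\le1$, and let $G$ be a finite set of points at mutual distance at least $h$. Let $(\phi_\iota)$ be any subfamily of*
$$1,\qquad x_i,\qquad h^\nu\chi_{z,h}(x),\qquad h^{\nu-1}(x-z)_i\,\chi_{z,h}(x)\qquad(1\le i\le D,\ z\in G).$$
*Then $f$ can be realized on $\mathcal X$ as $f=g+a\sum_\iota Z_\iota\phi_\iota$. Here the $Z_\iota$ are independent standard normals, and $g$ is a continuous centered GP independent of them. Moreover, $\operatorname{Var}(Tg)\le\operatorname{Var}(Tf)$ for every finite linear combination $T$ of point evaluations.*

*Proof.* The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm. Extend $1$ and $x_i$ from $\mathcal X$ to fixed smooth functions of compact support.

Let $\psi$ be $\chi$ or $x_i\chi$. The translates below do not overlap, so for integers $s\ge0$,
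$$\Big\|\sum_{z\in G}b_z\,\psi\big((\cdot-z)/h\big)\Big\|_{H^s}^2\le C_s\,h^{D-2s}\sum_zb_z^2.$$
Hölder's inequality in the Fourier domain extends this to $s=\nu+D/2$. Hence $\|\sum b_\iota\phi_\iota\|_{\mathcal H}\le a^{-1}\|b\|_2$ for some $a$ independent of $h$ and $G$.

We have $|Tu|^2\le\|u\|_{\mathcal H}^2\operatorname{Var}(Tf)$ for $u\in\mathcal H$. Taking $b_\iota=T\phi_\iota$ gives $a^2\sum(T\phi_\iota)^2\le\operatorname{Var}(Tf)$. Thus $k-a^2\sum\phi_\iota\otimes\phi_\iota$ is a covariance, and we give $g$ this covariance. Its increment variances are dominated by those of $f$, so it has a continuous version. ∎

**Lemma 3 (regularity).** *Put $\omega_b(s)=s^b\log(e/s)$.*

*(i) There is a random $W$, unchanged when a constant is added to $f$, with $\Pr(W>C+u)\le e^{-cu^2}$ for $u>0$, such that for all $x,y\in\mathcal X$:*

- *if $\nu\le1$, then $|f(x)-f(y)|\le W\omega_\nu(|x-y|)$;*
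- *if $\nu>1$, then $|\nabla f(x)|\le W$ and $|\nabla f(x)-\nabla f(y)|\le W\omega_{\beta-1}(|x-y|)$.*

*(ii) Let $\Pi v=\sum_\iota v(z_\iota)w_\iota$ be a fixed approximation rule on the unit cube, with finitely many nodes and polynomial weights, that reproduces polynomials of degree at most $m$. Let $\Pi_Q$ be its rescaling to a cube $Q\subset\mathcal X$ of side $h$. Then*
$$\Pr\Big(\sup_Q|f-\Pi_Qf|>(C+u)h^\nu\Big)\le e^{-cu^2}.$$
*The same bound holds for any $g$ from Lemma 2.*

*Proof.* (i) Take $(v,b)=(f,\nu)$ if $\nu\le1$, and $(v,b)=(\partial_if,\beta-1)$ otherwise. The spectral representation gives
$$\mathbb E(v(x)-v(y))^2\le C|x-y|^{2b}\log(e/|x-y|).$$
By Dudley's bound, the least admissible $W$ is almost surely finite. It is the supremum of a centered Gaussian process, so Borell–TIS gives the tail bound.

(ii) Let $X$ be $h^{-\nu}(f-\Pi_Qf)$, transported to the unit cube. Let $R_\theta$ be the error of $\Pi$ on the function $y\mapsto e^{\mathrm i\theta\cdot y}$. Since $\hat k(\omega)\le C|\omega|^{-2\nu-D}$, the substitution $\theta=h\omega$ gives
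$$\mathbb E|X(y)-X(y')|^2\le C\int|R_\theta(y)-R_\theta(y')|^2\,|\theta|^{-2\nu-D}\,d\theta.$$
For $|\theta|\le1$, polynomial reproduction bounds the difference by $C|\theta|^{m+1}|y-y'|$. For $|\theta|>1$ it is at most $C(|\theta||y-y'|)^b$, where now $b=\min\{\nu,1\}/2$. As $b<\nu<m+1$, the integral is at most $C|y-y'|^{2b}$.

Likewise, $|R_\theta|\le C\min\{1,|\theta|^{m+1}\}$ gives $\mathbb EX(y)^2\le C$. Dudley's bound and Borell–TIS finish the proof. Only upper bounds on variances were used, so the argument also covers $g$. ∎

**Lemma 4 (few near-maximizers).** *Let $0<h\le1$, let $G\subset\mathcal X\cap h\mathbb Z^D$ be nonempty, and let $\lambda\ge1$ and $L\ge\max\{1,\log|G|\}$. With probability at least $1-2|G|e^{-L}$,*
$$\#\{z\in G:f(z)\ge\max_Gf-\lambda h^\nu\}\le CL\,(\lambda\sqrt L)^{D/\nu}.$$

*Proof.* Put $K=\lceil(\lambda\sqrt L)^{1/\nu}\rceil$, and split $G$ into classes modulo $Kh\mathbb Z^D$. There are at most $\min\{K^D,|G|\}$ nonempty classes. A near-maximizer of $G$ is a near-maximizer of its class. So it suffices to show that a given class has at most $CL$ near-maximizers, except with probability $2e^{-L}$.

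We may assume that the class has more than $L$ points, which forces $Kh\le1$. Split off the bumps of scale $Kh$ at its points, and condition on $g$. The variables $f(z)/(a(Kh)^\nu)=b_z+Z_z$ are then independent normals of variance one. In these units the tolerance is at most $\theta=1/(a\sqrt L)$.

Choose $u$ so that $\sum_z\bar\Phi(u-b_z)=L$. The maximum is below $u$ with probability at most $e^{-L}$. Next, for every real $w$,
$$\bar\Phi(w-\theta)\le C\bar\Phi(w)+e^{-L}.$$
Indeed, for $w>\theta+\sqrt{2L}$ the left side is at most $e^{-L}$. For smaller $w$, we use that the normal hazard rate at $v$ is at most $1+\max\{v,0\}$. This gives
$$\bar\Phi(w-\theta)/\bar\Phi(w)\le\exp\big(\theta(1+\theta+\sqrt{2L})\big)\le C.$$

The number $Y$ of variables that are at least $u-\theta$ therefore has mean $\mu\le CL+1$. By independence, $\mathbb Ee^Y\le e^{2\mu}$, so $\Pr(Y\ge2\mu+L)\le e^{-L}$. When the maximum is at least $u$, every near-maximizer is counted by $Y$. ∎

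### A.2 Proof of Theorem 1

We may assume $r\ge n^{-1/2}$, since otherwise $\Psi\ge1$. Then $J\le C\log n$ and $1/\rho\lessapprox1/r$, and $h_j\ge n^{-1/(2\nu)}$ for $j<J$.

**Two good events.** There are at most $2n^{D/(2\nu)}$ cells of depth less than $J$. Each averaged noise variable at depth $j$ has variance at most $\sigma^2h_j^{2\nu}$, and the interpolation weights are bounded. Lemma 3(ii) and a union bound give $\Pr(\mathcal E^c)\le1/n$ when $C_0$ is large.

Let $\mathcal R$ be the event that both of the following hold:

- $W\le C\sqrt{\log n}$.
- The conclusion of Lemma 4 holds for every grid $P\cap h_j\mathbb Z^D$, where $P$ is a cell of side $\rho$, $j<J$ and $h_j<\rho$.

Here we take $\lambda=C_1(\log n)^{3/2}$ and $L=C_1\log n$, with $C_1$ sufficiently large. Then $\Pr(\mathcal R^c)\le2/n$.

Fix $j<J$, and write $h=h_j$ and $t=4V_j$. From now on, summits and near misses have parameters $(t,\rho)$. Let $N_j$ be the number of cells of depth $j$ that contain a near miss. We will prove that
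$$\mathbb E[N_j\mathbf 1_{\mathcal R}]\lessapprox\begin{cases}h^\nu r^{-D},&\nu\le1,\\ h^\nu r^{-D(2-\nu)}+U,&1<\nu<2,\\ h^2+U,&\nu\ge2,\end{cases}\qquad U=h^{1-D}\min\{1,h^\nu/r\}^{D+1}.\tag{2}$$

**Heights.** Write $f=g+aZ$ by Lemma 2. The event $\mathcal R$ and the set of summits depend only on $g$. So does the oscillation $w_Q$ of $f$ over the summits in a cell $Q$. Given $g$, the cell contains a near miss only if $aZ$ falls in an interval of length $2t+w_Q$. Therefore
$$\mathbb E[N_j\mathbf 1_{\mathcal R}]\le C\,\mathbb E\Big[\mathbf 1_{\mathcal R}\sum_Q(t+w_Q)\Big],\tag{3}$$
where the sum runs over the cells of depth $j$ that contain a summit.

**Gradients, for $\nu>1$.** Let $H\in\{h,\rho\}$, and put
$$s=\min\{H,\rho\},\qquad\Gamma=t/s+H^{\beta-1},\qquad\bar\Gamma=\min\{1,\Gamma\}.$$
Suppose that $\mathcal R$ holds and that a cell $Q$ of side $H$ contains a summit $x$. If $|v|=1$ and $x+sv\in\mathcal X$, then $f(x+sv)\le f(x)+t$. Taylor's formula and Lemma 3(i) give
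$$\nabla f(x')\cdot v\lessapprox\Gamma\qquad\text{for all }x'\in Q.\tag{4}$$

Call coordinate $i$ *free* if $Q$ touches neither of the faces $x_i=0$ and $x_i=1$. In that case $Q$ is at distance at least $H\ge s$ from both faces, so (4) applies to $v=\pm e_i$.

The gradient at the center of $Q$ has independent nondegenerate normal coordinates. Hence, if $Q$ has $d$ free coordinates, the probability that $\mathcal R$ holds and $Q$ contains a summit is $\lessapprox\bar\Gamma^d$. There are at most $CH^{-d}$ such cells, and $\bar\Gamma\ge H$. Summing over $d$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal R}\,\#\{\text{cells of side }H\text{ containing a summit}\}\big]\lessapprox(\bar\Gamma/H)^D.\tag{5}$$

We now prove (2) in three cases, working on $\mathcal R$.

**Case 1: $\nu\le1$ and $h\ge\rho$.** Here $t+w_Q\lessapprox h^\nu$, and there are at most $\rho^{-D}$ cells. So (3) gives (2).

**Case 2: $\nu<2$ and $h<\rho$.** Let $Q$ have depth $j$, and let $P$ be its ancestor of side $\rho$. A summit $x\in Q$ satisfies $f(x)\ge\max_Pf-t$, so $w_Q\le t$.

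Some vertex $z$ of $Q$ has $f(z)\ge f(x)-C(\log n)^{3/2}h^\nu$. For $\nu\le1$ any vertex will do. For $\nu>1$, choose a vertex with $\nabla f(x)\cdot(z-x)\ge0$ and apply Taylor's formula. Thus $f(z)$ is within $\lambda h^\nu$ of the maximum over $P\cap h\mathbb Z^D$.

Each vertex belongs to at most $2^D$ cells. By the definition of $\mathcal R$, only $\lessapprox1$ cells of depth $j$ in $P$ contain a summit.

It remains to count the cells $P$ that contain a summit. For $\nu\le1$ there are at most $\rho^{-D}$. For $\nu>1$, apply (5) with $H=\rho$. Since $h<\rho$, we have $\Gamma\lessapprox\rho^{\nu-1}$, so their expected number on $\mathcal R$ is $\lessapprox\rho^{-D(2-\nu)}$. Now (3) gives (2).

**Case 3: $1<\nu<2$ and $h\ge\rho$, or $\nu\ge2$.** Take $H=h$, so that $\Gamma\lessapprox h^\nu/r+h^{\beta-1}$. Let $x,y$ be summits in $Q$.

If $|x-y|\le s$, then $f(y)-f(x)\le t\le h\Gamma$. Otherwise (4) applies to $v=(y-x)/|y-x|$, and integrating along the segment gives $f(y)-f(x)\lessapprox h\Gamma$. We also have $t+w_Q\lessapprox h$, because $\nu>1$ and $|\nabla f|\le W$. Thus $t+w_Q\lessapprox h\bar\Gamma$.

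By (3) and (5),
$$\mathbb E[N_j\mathbf 1_{\mathcal R}]\lessapprox h^{1-D}\bar\Gamma^{D+1}\lessapprox U+h^{\beta-D(2-\beta)}.$$
The last term equals $h^2$ if $\nu\ge2$. Otherwise it is at most $h^\nu\rho^{-D(2-\nu)}$. This completes the proof of (2).

**The budget.** On $\mathcal E$, Lemma 1(c) gives $|\mathcal A_{j+1}|\le2^DN_j$. On this event the algorithm can fail only by running out of budget, which requires
$$C\Big(1+\sum_{j<J}h_j^{-2\nu}N_j\Big)>n.$$
By Markov's inequality, the failure probability is at most
$$\frac Cn\Big(1+\sum_{j<J}h_j^{-2\nu}\,\mathbb E[N_j\mathbf 1_{\mathcal R}]\Big).$$

We insert (2) and bound each term. For $j<J$ we have $h_j^{-\nu}\le\sqrt n$, and $h_j^{2-2\nu}\le n^{1-1/\nu}$ when $\nu\ge2$. For $\nu>1$, put $\gamma=2+(D-1)/\nu$. Since $\gamma\le D+1$,
$$h^{-2\nu}U=(h^\nu)^{-\gamma}\min\{1,h^\nu/r\}^{D+1}\le r^{-\gamma}.$$
Summing over the $J\le C\log n$ depths proves the theorem. ∎

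### A.3 Existence of near misses

**Lemma 5.** *Let $\nu<\nu_c$, $r\le r_0$ and $0<\epsilon\le1$. With probability at least $c\min\{1,\epsilon M_r\}$, some $x\in\mathcal X$ has $f(x)\ge\tau-\epsilon$ while $f<\tau$ throughout $B(x,r)$.*

*Proof.* Consider the blocks $P_z=\{x:|x-z|\le2r\}$ with $z\in8r\mathbb Z^D$ that are contained in $\mathcal X$. Their number is of order $r^{-D}$. Define the discrete slope
$$\Lambda_zf=\Big(\frac{f(z+re_i)-f(z-re_i)}{2r}\Big)_{i\le D}.$$
By isotropy, its coordinates are independent $N(0,v_r)$ variables, where $v_r=(k(0)-k(2re_1))/(2r^2)$. This variance is of order $r^{2\nu-2}$, $\log(1/r)$ or $1$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Put $p=(r^{\nu-1}/\sqrt{v_r})^D$. Then $p\le C$ and $r^{-D}p\asymp M_r$.

Let $A_z$ be the event that all of the following hold:

1. $|\Lambda_zf|\le r^{\nu-1}$.
2. The maximum of $f$ on $P_z$ is attained within distance $r$ of $z$.
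3. This maximum lies in $[\tau-\epsilon,\tau)$.

On $A_z$, the maximizer in condition 2 has the required property.

**First moment.** Write $f=g+aZ_0+aZ_1r^\nu\chi_{z,r}$. Then $\Lambda_zf=\Lambda_zg$. Since $\nu<2$, Lemma 3(ii) applies to the affine rule below. So for a large constant $K$, the event
$$F=\Big\{|g(z)|\le K,\ \ \sup_{x\in P_z}|g(x)-g(z)-\Lambda_zg\cdot(x-z)|\le Kr^\nu\Big\}$$
has probability at least $1/2$.

The Khatri–Šidák inequality (Khatri, 1967; Šidák, 1967) states that, under a centered Gaussian law, a symmetric convex set and a symmetric slab are nonnegatively correlated. It extends to $g$ by taking limits over finite sets of points. Apply it once for each coordinate of $\Lambda_zg$, whose variance is at most $v_r$. This gives
$$\Pr\big(F,\ |\Lambda_zg|\le r^{\nu-1}\big)\ge cp.$$

On this event, $|g-g(z)|\le K'r^\nu$ on $P_z$, where $K'=K+2D$. Independently, $aZ_1\in[3K',4K']$ with probability at least $c$. The value of $f$ at $z$ then exceeds all its values on $P_z$ outside the support of the bump, so condition 2 holds.

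In addition, $|\max_{P_z}(f-aZ_0)|\le K+5K'$. Integrating over $Z_0$, condition 3 holds with conditional probability at least $c\epsilon$. Therefore
$$\sum_z\Pr(A_z)\ge c\epsilon M_r.\tag{6}$$

**Second moment.** Let $z\ne z'$ and $s=|z-z'|\in[8r,1]$. The function $\chi_{z,s}$ equals $1$ on $P_z$ and $0$ on $P_{z'}$. Use the new decomposition $f=g+aZ_0+aZ_1s^\nu\chi_{z,s}$.

Both slopes depend only on $g$. The two maxima are those of $g$, shifted by $aZ_0+as^\nu Z_1$ and by $aZ_0$ respectively. Hence
$$\Pr(A_z\cap A_{z'})\le C\epsilon^2s^{-\nu}\pi_{z,z'},\qquad\pi_{z,z'}=\Pr\big(|\Lambda_zf|\le r^{\nu-1},\ |\Lambda_{z'}f|\le r^{\nu-1}\big).$$
We claim that
$$\sum_{z\ne z'}s^{-\nu}\pi_{z,z'}\le CM_r^2.\tag{7}$$
We use the lattice estimate
$$\sum_{0<|z-z'|\le b}|z-z'|^{-\gamma}\le Cr^{-2D}b^{D-\gamma}\qquad(0\le\gamma<D).$$

*If $\nu<1$,* use $\pi_{z,z'}\le1$ and $\gamma=\nu$.

*If $\nu>1$,* split off the $2D$ functions $x_i$ and $s^{\nu-1}(x-z)_i\chi_{z,s}$. For independent standard normal vectors $Z,Z'$, and a new remainder $g$, this gives
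$$\Lambda_{z'}f=\Lambda_{z'}g+aZ,\qquad\Lambda_zf=\Lambda_zg+aZ+as^{\nu-1}Z'.$$
So $\pi_{z,z'}\le Cp^2s^{-D(\nu-1)}$. Take $\gamma=\nu+D(\nu-1)$, which is less than $D$ exactly when $\nu<\nu_c$.

*If $\nu=1$,* then $\nu<\nu_c$ forces $D\ge2$. Put $b=\log^{-D}(1/r)$. The pairs with $s\le b$ contribute at most $Cr^{-2D}b^{D-1}\le CM_r^2$.

For $s>b$, each cross-covariance of the two slopes is, up to sign, an average of a second derivative of $k$ over points of norm at least $s/2$. The kernel is a multiple of $uK_1(u)$, where $u=\lambda_0\|x\|_2$ and $K_1$ is the modified Bessel function. Since $(uK_1)'=-uK_0$, these derivatives are $\mathcal O(\log(e/s))=\mathcal O(\log\log(1/r))=o(v_r)$. For small $r$, the joint covariance of the slopes is therefore at least $\frac12v_rI$. So $\pi_{z,z'}\le Cp^2$, and we take $\gamma=1$.

This proves (7) in all cases. Let $Y=\sum_z\mathbf 1_{A_z}$. By (6) and (7), $\mathbb EY^2\le\mathbb EY+C(\mathbb EY)^2$. The Cauchy–Schwarz inequality gives
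$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge c\min\{1,\epsilon M_r\}.\qquad∎$$

### A.4 Proof of Theorem 2

Fix a strategy with budget $n$.

**Part (a).** Let $\operatorname{err}(u)$ be its failure probability when the true function is $u$. Put $\epsilon=\epsilon_0/\sqrt n$, where $\epsilon_0\le\min\{1,\sigma\}$ is a small constant. Let $\mathcal N$ be the set of functions that have the property in Lemma 5 at radius $2r$.

For $u\in\mathcal N$, the level sets of $u$ and $u+\epsilon$ are at Hausdorff distance greater than $2r$. So no output is correct for both. By the chain rule, the Kullback–Leibler divergence between the two transcript laws is at most $n\epsilon^2/(2\sigma^2)\le1/2$. Pinsker's inequality gives
$$\operatorname{err}(u)+\operatorname{err}(u+\epsilon)\ge\tfrac12\qquad(u\in\mathcal N).$$

Write $f=g+aZ$. Adding $\epsilon$ to $f$ shifts $Z$ by $\epsilon/a$. The standard normal density $\varphi$ satisfies $\varphi(z)\le C\varphi(z+\epsilon/a)$ for $z\le1/\epsilon$, with $C$ independent of $\epsilon\le1$. Hence
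$$\mathbb E\operatorname{err}(f+\epsilon)\le C\,\mathbb E\operatorname{err}(f)+e^{-1/(2\epsilon^2)}.$$
Combining these bounds with Lemma 5, we obtain
$$(1+C)\,\mathbb E\operatorname{err}(f)\ge c\min\{1,\epsilon M_{2r}\}-e^{-1/(2\epsilon^2)}.$$
For small $r$ we have $M_{2r}\ge1$, so the first term on the right is at least $c\epsilon$. If $\epsilon_0$ is small enough, the second term is at most half of the first. Since $M_{2r}\asymp M_r$, this proves (a).

**Part (b).** Let $\mathcal C$ be the event that $f\le\tau-1$ on the face $x_1=0$ and $f\ge\tau+1$ on the face $x_1=1$. Splitting off the functions $1$ and $x_1$ shows that $p_0=\Pr(\mathcal C)>0$.

Put $\epsilon=Lr$ if $\nu>1$, and $\epsilon=Lr\log(1/r)$ if $\nu=1$. Let $\mathcal W$ be the event that $|f(x)-f(y)|<\epsilon$ whenever $|x-y|\le2r$. By Lemma 3(i), we can choose the constant $L$ so that $\Pr(\mathcal W^c)\le\bar\Phi(1)p_0/4$ for all small $r$.

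Define $h$ by
$$\frac{a^2h^{2\nu}}{1+5a^2/\sigma^2}=\epsilon^2.$$
Then $h\le1$ for small $r$. The hypothesis on $n$, with $c$ small enough, gives $n\le h^{-2\nu-(D-1)}$.

Consider the segments $[0,1]\times\{w\}$ with $w\in h\mathbb Z^{D-1}\cap[0,1]^{D-1}$. There are at least $h^{1-D}$ of them, and their columns $\{(x_1,w'):|w'-w|<h/2\}$ are disjoint. For $D=1$ there is a single segment, whose column is the whole domain. After the strategy has finished, pick the first column that received at most $h^{-2\nu}$ queries.

For the analysis only, make $\lceil h^{-2\nu}\rceil$ further queries at each end of its segment. The column now holds at most $5h^{-2\nu}$ queries. Let $\mathcal F$ be generated by all observations and the strategy's internal randomness. Given $\mathcal F$, the function $f$ has the usual GP posterior for the realized design. Denote its mean, which is continuous, by $\mu$, and its variance by $\varsigma^2$.

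*At every point $x$ of the segment, $\varsigma(x)\ge\epsilon$.* The posterior variance depends only on the design, so we may treat the design as fixed. Write $f=g+aZh^\nu\chi_{x,h}$. Revealing $g$ can only lower the variance. The bump vanishes outside the column, so the conditional precision of $Z$ is then at most $1+5a^2/\sigma^2$. The claim follows from the definition of $h$.

*With probability at least $p_0/2$, $\mu$ takes the value $\tau$ on the segment.* At each endpoint $\varsigma^2\le\sigma^2h^{2\nu}$. By Chebyshev's inequality, $|f-\mu|<1$ at both endpoints, except with probability at most $2\sigma^2h^{2\nu}$. This is at most $p_0/2$ for small $r$. If $\mathcal C$ also holds, then $\mu-\tau$ changes sign along the segment.

On the $\mathcal F$-measurable event that such a point exists, let $x$ be the first point of the segment with $\mu(x)=\tau$. There are two possibilities.

- If $\operatorname{dist}(x,\hat S)>r$, the strategy fails whenever $f(x)\ge\tau$. This has conditional probability $1/2$.
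- If $\operatorname{dist}(x,\hat S)\le r$, it fails whenever $f(x)\le\tau-\epsilon$ and $\mathcal W$ holds, because $S_\tau$ then misses $B(x,2r)$. The event $f(x)\le\tau-\epsilon$ has conditional probability at least $\bar\Phi(1)$.

The failure probability is therefore at least $\bar\Phi(1)p_0/2-\Pr(\mathcal W^c)\ge\bar\Phi(1)p_0/4$. ∎
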